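# Sharp query bounds for approximating a solution set of nonlinear inequalities with local Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many queries are needed to enclose the solution set of smooth inequalities in $\mathbb R^n$ with accuracy $\varepsilon$, for fixed $n\ge2$. A query returns the values of the constraints at a point or their Lipschitz constants on a cell. If the active constraints have nonzero gradients, the nonuniform covering method uses $O(\varepsilon^{-(n-1)})$ queries. By integrating the local constants along paths, we lower the exponent to $(n-1)\frac{2n+1}{3n+1}$ for boxes and to $(n-1)\frac{n+2}{2n+2}$ for simplices. In the plane these are $5/7$ and $2/3$. Both exponents are optimal for deterministic algorithms on every such system with a boundary point satisfying explicit nondegeneracy conditions. Under conditions of the same kind, exact global optimization over boxes gives only the exponent $n-1$. If an error probability of $1/3$ is allowed, the optimal exponent for local constants on boxes drops to $2(n-1)/3$, up to a logarithmic factor in the plane.

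**Keywords** Systems of nonlinear inequalities · Nonuniform covering · Local Lipschitz constants · Lower complexity bounds

## 1 Introduction

Let $P\subset\mathbb R^n$, $n\ge2$, be a box, and let $X$ be the solution set of the system

$$g_j(x)\le0,\quad j\in\overline{1,m},\qquad x\in P,\tag{1}$$

where the functions $g_j:\mathbb R^n\to\mathbb R$ are infinitely differentiable.

Evtushenko, Posypkin, Rybak and Turkin [5] enclose $X$ between two unions of boxes. Their Covering Algorithm descends from [4] and is close to interval set inversion [9]. It bisects $P$ until every box is classified or has diameter at most $\delta$. They bound its complexity by a power of $1/\delta$, with exponent about $2.95$ in the plane. They also compare three ways to classify a box: global optimization, a single Lipschitz constant, and constants recomputed for every box. The last is the fastest in their experiments, and they suggest that Lipschitz techniques would gain further from simplices or other polytopes.

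The closest complexity results concern a single constant. Bachoc, Cesari and Gerchinovitz [1] showed that approximating a level set takes order $\varepsilon^{-n}$ evaluations in the worst case, or $\varepsilon^{-n/2}$ if a Lipschitz constant of the gradient is known. For certified optimization of an individual function, nearly matching bounds were obtained in [8] for $n=1$ and in [2] for all $n$. Zhao [14] removed the remaining logarithmic gap and showed that randomization saves only a constant factor in fixed dimension. The lower bounds for exact evaluations in [2,14] require a margin between the known constant and the true slope, and can fail without it. With local constants this margin tends to zero. Although local constants are widely used [5,6,13], we know of no earlier sharp bounds for algorithms that can query them.

The objective of this paper is to determine how much any algorithm can gain from each kind of information considered in [5]. Table 1 gives the answer. Its last two rows are the main results.

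**Table 1** Exponents $\alpha$ of the optimal number $\Theta(\varepsilon^{-\alpha})$ of queries. The upper bounds require nonzero gradients of the active constraints. The lower bounds require one nondegenerate boundary point, as specified in Theorems 2–4.

| Information besides values and a global constant | Boxes | Simplices |
|---|---|---|
| None | $n-1$ | $n-1$ |
| Exact extrema | $n-1$ | $(n-1)/2$ |
| Local constants | $(n-1)\frac{2n+1}{3n+1}$ | $(n-1)\frac{n+2}{2n+2}$ |
| Local constants, error probability $1/3$ | $2(n-1)/3$ (up to a logarithm if $n=2$) | not studied |

On boxes, local constants are thus polynomially stronger than exact optimization. Simplices do help, as expected in [5], but local constants do not reach the exponent $(n-1)/2$ familiar from polyhedral approximation [3]. We count queries, not arithmetic operations. No bounds on second derivatives or on individual partial derivatives are available to the algorithms.

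Our minorants are McShane's formula [11] in a weighted path metric, a standard object for eikonal equations [10]. That distant samples locate a surface well when the slope is known exactly is used for distance functions in [12]. The lower bounds follow the usual plan of hiding a perturbation from the algorithm [1,2]. The new ingredient is a perturbation in a long thin tube that raises the slope only on cross-sections where every queried constant leaves room.

Section 2 describes the model. Section 3 presents the algorithm, and Sect. 4 proves its optimality. Sections 5 and 6 treat global optimization and random checks. Section 7 gives examples, including two from [5], and Sect. 8 lists open questions.

## 2 Outline of the model

Put $\phi=\max_jg_j$ and $G_j=\|\nabla g_j\|$. The norm is Euclidean, boxes are parallel to the axes, and $d(Q)$ is the diameter of $Q$.

**Definition 1** A pair of sets $X_I,X_O$ is an *$\varepsilon$-approximation* if

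$$\{x\in P:\phi(x)<-\varepsilon\}\subseteq X_I\subseteq X\subseteq X_O\subseteq\{x\in P:\phi(x)\le\varepsilon\}.$$

We consider three kinds of queries, where a *cell* $Q$ is a compact set.

- A *value query* at $x$ returns all $g_j(x)$.
- A *Lipschitz query* on $Q$ returns all $L_j(Q)=\max_QG_j$. For a convex body these are the least Lipschitz constants on $Q$.
- An *extremum query* on $Q$ returns the minima and maxima over $Q$ of all $g_j$ and of $\phi$.

An algorithm receives $P$, $\varepsilon\in(0,1]$ and a number $L$. A system is *admissible* if $\max_jL_j(P)<L$, and all systems below are admissible. A *guaranteed algorithm* is deterministic, chooses its queries adaptively, and returns an $\varepsilon$-approximation for every admissible system. Value queries are always allowed.

Definition 1 implies the guarantee of [5, Theorem 4] with $\delta=2\varepsilon/L$. Our lower bounds use only the conditions on $X_O$, so they also apply to outer approximations in $P$ that lie within distance $\varepsilon/L$ of $X$.

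The letters $c,C$ denote positive constants that may change from line to line. They depend on the system and on $L$, but not on the accuracy or the queries.

**Definition 2** System (1) is *nonsingular* if $\nabla g_j(x)\ne0$ whenever $x\in X$ and $g_j(x)=0$.

We use the Covering Algorithm with accuracy $r$ in the following form, starting from $P$. A box $Q$ with center $x_Q$ is *internal* if $\phi(x_Q)+Ld(Q)/2<0$ and *external* if $\phi(x_Q)-Ld(Q)/2>0$. Otherwise it is a *boundary box* if $d(Q)\le r$, and its longest edge is bisected if $d(Q)>r$. Let $Q_I$ and $Q_B$ be the unions of the internal and the boundary boxes.

For a boundary box $B$, let $B_3$ and $B_5$ be the cubes with center $x_B$ and edges $3r$ and $5r$. Call $j$ *relevant* to $B$ if $g_j(x_B)\ge\phi(x_B)-Lr$. On $B$, the function $\phi$ is the maximum of the relevant constraints.

**Proposition 1** *For a nonsingular system and small $r$, the Covering Algorithm makes $O(r^{1-n})$ queries. Moreover, there is $c_0>0$, independent of $r$, such that $G_j\ge c_0$ on $B_5$ for every boundary box $B$ and every relevant $j$.*

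*Proof* By compactness there is $c_0>0$ such that $G_j\ge2c_0$ on each set
$$Y_j=\{x\in P:\phi(x)\le c_0,\ g_j(x)\ge-c_0\}.$$
Since $|\phi(x_B)|\le Lr/2$, we have $x_B\in Y_j$ for relevant $j$ and small $r$. This gives the second claim.

For $\omega\le c_0$, the set $\{x\in P:|\phi|\le\omega\}$ lies in the union of the sets $\{x\in Y_j:|g_j|\le\omega\}$. By the implicit function theorem its volume is $O(\omega)$. Bisection of the longest edge keeps the ratios of edges bounded, so a box of depth $i$ has diameter of order $d_i=2^{-i/n}$ and volume of order $d_i^n$. If it is neither internal nor external, then $|\phi|\le Cd_i$ on it. Hence there are $O(d_i^{1-n})$ such boxes. Summing over $d_i\ge cr$ gives $O(r^{1-n})$. □

## 3 An algorithm based on path minorants and majorants

We stop the Covering Algorithm at a scale $r$ much larger than $\varepsilon$. Inside each boundary box we then bound $\phi$ using values at a distance of order $r$. For $0<\sigma\le r$ put

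$$\rho=\sqrt{r\sigma},\qquad\eta=\sigma/r.\tag{2}$$

Fix a boundary box $B$. Make value queries on a grid $S\subset\partial B_3$ of $O((r/\rho)^{n-1})$ points, such that every point of $\partial B_3$ is within $\rho$ of $S$. Make Lipschitz queries on cells covering $B_5$, and let $U_j(x)$ be the least $L_j(Q)$ among the cells containing $x$. Define

$$D_j(x,p)=\inf_\zeta\int_\zeta U_j\,ds,$$

where $\zeta$ runs over piecewise smooth curves in $B_5$ joining $x$ to $p$. Put

$$\mu_j(x)=\max_{p\in S}\big(g_j(p)-D_j(x,p)\big),\qquad M_j(x)=\min_{p\in S}\big(g_j(p)+D_j(x,p)\big).\tag{3}$$

Since $U_j\ge G_j$, we have $\mu_j\le g_j\le M_j$. Let $\mu$ and $M$ be the maxima of $\mu_j$ and $M_j$ over the relevant indices. Then $\mu\le\phi\le M$ on $B$.

**Lemma 1** *If $G_j\ge c_0$ and $U_j-G_j=O(\eta)$ on $B_5$, then $M_j-\mu_j=O(\sigma)$ on $B$.*

*Proof* We omit the index $j$. The field $\nu=\nabla g/G$ is Lipschitz on $B_5$, with a uniform constant. Follow its integral curve $\xi$ from $x\in B$ until it first meets $\partial B_3$, at time $\ell$. Then $\ell\ge r$. Also $c_0\ell\le g(\xi(\ell))-g(x)\le Cr$, so $\ell\le Cr$.

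Choose $p\in S$ within $\rho$ of $\xi(\ell)$ and put
$$\zeta(s)=\xi(s)+\frac s\ell\,\big(p-\xi(\ell)\big),\qquad0\le s\le\ell.$$
This curve joins $x$ to $p$ in $B_5$, and $\zeta'=\nu(\zeta)+e$ with $\|e\|\le C\rho/r$. The inequality $\sqrt y\le(1+y)/2$ gives
$$\|\zeta'\|\le1+\langle\nu,e\rangle+\tfrac12\|e\|^2=\langle\nu,\zeta'\rangle+\tfrac12\|e\|^2.$$
Multiplying by $G$, integrating, and adding the contribution of $U-G$, we obtain
$$D(x,p)\le g(p)-g(x)+C\rho^2/r+Cr\eta\le g(p)-g(x)+C\sigma.$$
Thus $\mu(x)\ge g(x)-C\sigma$. The same argument for $-g$ gives $M(x)\le g(x)+C\sigma$. □

Put $k=n$ if the cells are boxes and $k=(n+1)/2$ if they are simplices. Define

$$\gamma=\frac{2k-n+1}{2k+n+1},\qquad\alpha=\frac{(n-1)(2k+1)}{2k+n+1}.$$

The two values of $\alpha$ are

$$\alpha_{\rm box}=(n-1)\frac{2n+1}{3n+1},\qquad\alpha_{\rm sim}=(n-1)\frac{n+2}{2n+2}.$$

For $\sigma\le1$ and $r=\sigma^\gamma$, substitution in (2) gives

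$$\rho^{1-n}=r\eta^{-k}=\sigma^{-\alpha}.\tag{4}$$

For boxes, $\gamma=\frac{n+1}{3n+1}$ and $\rho\le\eta\le r$. For simplices, $\gamma=\frac1{n+1}$ and $\rho\le\sqrt\eta\le r$.

**Lemma 2** *Let $r=\sigma^\gamma$. With $O(r^n\eta^{-k})$ Lipschitz queries one can ensure that $U_j-G_j=O(\eta)$ on $B_5$ for every $j$ such that $G_j\ge c_0$ on $B_5$.*

*Proof* It suffices to cover $B_5$ by cells on which $G_j$ varies by $O(\eta)$. For boxes, split $B_5$ into $\lceil r/\eta\rceil^n$ equal cubes.

For simplices, split $B_5$ into $\lceil r/\sqrt\eta\rceil^n$ equal cubes $R$, whose edges are of order $\sqrt\eta$. Take a vertex of $R$ and its $n$ neighbors. For each of these points, query a cell in $R$ of diameter at most $\eta$ containing it. Let $\hat G_j$ be the affine function interpolating the answers at these points. The second derivatives of $G_j$ are bounded because $G_j\ge c_0$, so Taylor's formula gives

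$$|G_j-\hat G_j|\le C\eta\ \text{ on }R,\qquad\|\nabla\hat G_j\|\le C.\tag{5}$$

Cut $R$ into $\lceil\eta^{-1/2}\rceil$ slabs of equal thickness orthogonal to $\nabla\hat G_j$, using any direction if this vector is zero. By (5), $G_j$ varies by $O(\eta)$ on each slab. A slab has at most $2n+2$ facets, so it splits into $O(1)$ simplices. Doing this for each $j$ takes $O(r^n\eta^{-(n+1)/2})$ queries. □

**Algorithm 1** For $i=0,1,2,\dots$ perform the following stage.

1. Set $\sigma=2^{-i}\varepsilon$ and $r=\sigma^\gamma$. Run the Covering Algorithm with accuracy $r$.
2. For each boundary box, query the grid $S$ and the cells of Lemma 2, and form $\mu$ and $M$.
3. If $M-\mu\le\varepsilon$ on every boundary box, stop and return

$$X_I=Q_I\cup\bigcup_B\{x\in B:M(x)\le0\},\qquad X_O=Q_I\cup\bigcup_B\{x\in B:\mu(x)\le0\}.$$

**Theorem 1** *Algorithm 1 is guaranteed. On a nonsingular system it makes $O(\varepsilon^{-\alpha_{\rm box}})$ queries with boxes and $O(\varepsilon^{-\alpha_{\rm sim}})$ queries with simplices, as $\varepsilon\to0$.*

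*Proof* The inequalities $\mu\le\phi\le M\le\mu+\varepsilon$ give the inclusions of Definition 1. For any system the $U_j$ are bounded, so $M-\mu\le Cr$ and the algorithm stops.

For a nonsingular system and small $\varepsilon$, Proposition 1 and Lemmas 1 and 2 give $M-\mu\le C\sigma$. Hence there are $O(1)$ stages. Each has $O(r^{1-n})$ boundary boxes and costs $O(\rho^{1-n}+r\eta^{-k})$ queries. It remains to apply (4). □

For boxes, exact constants are unnecessary. The same proof works if a query returns any number between $L_j(Q)$ and $L_j(Q)+Cd(Q)$.

## 4 Lower bounds for approximation using local Lipschitz constants

**Definition 3** An interior point $x_0$ of $P$ is *simple* if exactly one constraint $g$ vanishes at $x_0$, the others are negative there, and $\nabla g(x_0)\ne0$. We write $G=\|\nabla g\|$.

**Definition 4** A function $f$, smooth near $x_0$, is *oblique* if all its first partial derivatives at $x_0$ are nonzero. It is *positively* (*negatively*) *curved* if $\nabla f(x_0)\ne0$ and its Hessian at $x_0$ is positive (negative) definite on $\nabla f(x_0)^\perp$. In either case it is *curved*.

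Fix a simple point $x_0$. Let $W\subset W'\subset P$ be closed balls centered at $x_0$, with radii $R_0$ and $2R_0$. The radius $R_0$ is a sufficiently small constant. In particular, the other constraints are below $g-c$ on $W'$. For a cell $Q$ meeting $W$, define the *cap*

$$K(f,Q,\omega)=\Big\{x\in Q\cap W:\ f(x)\ge\max_{Q\cap W'}f-\omega\Big\}.$$

Within $W$, a Lipschitz query is nearly tight only on a cap of $G$. We first show that caps are small even when cells are large.

**Lemma 3** *The following hold for small $\omega$, uniformly in $Q$.*

1. *If $f$ is oblique and $Q$ is a box, the cap has diameter at most $C\omega$.*
2. *If $f$ is positively curved and $Q$ is a simplex, the cap is covered by $n+1$ balls of radius $C\sqrt\omega$.*
3. *If $f$ is negatively curved and $Q$ is convex, the cap has diameter at most $C\sqrt\omega$.*

*Proof* 1. On $W'$ each partial derivative has constant sign and absolute value at least $c$. Let $p$ be the vertex of $Q$ toward which these signs point, and let $x$ be in the cap. Move $x_i$ toward $p_i$ by $\min(|p_i-x_i|,R_0)$. The point stays in $Q\cap W'$, so $f$ increases by at most $\omega$. For small $\omega$ this forces $|p_i-x_i|\le C\omega$.

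2. For a large constant $\chi$ and small $R_0$, the function $\bar f=e^{\chi f}$ is strongly convex on $W'$. Let $x$ be in the cap, and choose a vertex $p$ at which $x$ has barycentric coordinate at least $1/(n+1)$. Then $x\pm(p-x)/n\in Q$. Let $e$ be parallel to $p-x$, with length $\min(\|p-x\|/n,R_0)$. Since $f(x\pm e)\le f(x)+\omega$,
$$c\|e\|^2\le\bar f(x+e)+\bar f(x-e)-2\bar f(x)\le C\omega.$$
Hence $\|p-x\|\le C\sqrt\omega$.

3. Similarly, $\bar f=-e^{-\chi f}$ is strongly concave on $W'$. If $x,x'$ are in the cap, their midpoint $y$ lies in $Q\cap W$. Therefore
$$c\|x-x'\|^2\le2\bar f(y)-\bar f(x)-\bar f(x')\le C\omega.\qquad\square$$

Next we construct the perturbation. Let $t$ be a smooth function near $x_0$ with $\langle\nabla g,\nabla t\rangle(x_0)>0$. By the flow-box theorem there is a submersion $u=(u_1,\dots,u_{n-1})$ near $x_0$ with

$$u(x_0)=0,\qquad\langle\nabla g,\nabla u_i\rangle=0.\tag{6}$$

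Both $(u,t)$ and $(u,g)$ are coordinate systems near $W'$. Fix constants $b,\Lambda>0$ such that, on $W$, we have $\beta:=\langle\nabla g,\nabla t\rangle\ge b$ and the Jacobian of $(u,t)$ has norm at most $\Lambda$. Put
$$\kappa=b/(36\Lambda^2),\qquad A=\max(2/\sqrt\kappa,\,15\Lambda).$$

In all lower bounds we use (2) with $\sigma=\varepsilon$. Fix a small ball $Z\subset\mathbb R^{n-1}$ centered at $0$. For $z\in Z$, define the point $y_z$ by $u(y_z)=z$ and $g(y_z)=2\varepsilon$. Write $w=u-z$ and $\tau=t-t(y_z)$. For small $r$ and $\eta$, the coordinate cylinder

$$T_z=\{\|w\|\le A\rho,\ |\tau|\le r\}$$

lies in the interior of $W$. We call it a *tube*.

**Lemma 4** *Let $r$ and $\eta$ be below a sufficiently small constant. Let $z\in Z$, and let $E\subset[0,r]$ be a closed set of measure at most $r/2$. There is a smooth function $v$, supported in $T_z$, such that $0\le v\le3\varepsilon$, $v(y_z)\ge2\varepsilon$, and on $T_z$*

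$$\|\nabla(g-v)\|\le\begin{cases}G+A\eta,&\tau\in(0,r)\setminus E,\\ G,&\text{otherwise.}\end{cases}\tag{7}$$

*Proof* Choose a smooth function $a$ on $[-r,r]$ with $a(\pm r)=-\varepsilon$, $a(0)=3\varepsilon$ and $|a'|\le10\eta$. Require it to be nondecreasing on $[-r,0]$ and nonincreasing on $[0,r]$, with $a'=0$ on $E$. This is possible because each of the open sets $(-r,0)$ and $(0,r)\setminus E$ carries a compactly supported smooth function with values in $[0,1]$ and integral $2r/5$.

Choose a smooth $F$ that vanishes on $(-\infty,0]$ and satisfies $0\le F'\le1$ and $F(3\varepsilon)\ge2\varepsilon$. On $T_z$ put

$$h=a(\tau)-\kappa\|w\|^2\,\frac{2r-\tau}{r^2},\qquad v=F(h).$$

On $\partial T_z$ we have $h\le-\varepsilon$, so $v$ extends smoothly by zero. The bounds on its values are immediate.

It suffices to check (7) where $h>0$. There $q:=\kappa\|w\|^2/r^2\le3\eta$. We have $\partial_\tau h=a'+q$ and $\|\nabla_wh\|^2\le36\kappa q$. By (6),
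$$\langle\nabla g,\nabla h\rangle=\beta(a'+q).$$
Since $|a'|+q\le13\eta$, for $13\Lambda^2\eta\le b$ we also have
$$\|\nabla h\|^2\le\Lambda^2(a'+q)^2+36\kappa\Lambda^2q\le\beta(|a'|+q)+\beta q.$$
With $\theta=F'(h)\in[0,1]$, it follows that
$$\|\nabla(g-v)\|^2-G^2=-2\theta\beta(a'+q)+\theta^2\|\nabla h\|^2\le\theta\beta\,(|a'|-2a').$$
The right side is nonpositive unless $a'<0$, which happens only for $\tau\in(0,r)\setminus E$. There it is at most $30\beta\eta\le30\Lambda G\eta$, so $\|\nabla(g-v)\|\le G+15\Lambda\eta$. □

Replacing $g$ by $g-v$ gives the *perturbed system*. For small $\eta$ and $\varepsilon$ it is admissible, and its largest constraint on $W'$ is $g-v$. The point $y_z$ solves the perturbed system, whereas $\phi(y_z)=2\varepsilon$ for the original one. Hence **the two systems have no common $\varepsilon$-approximation**.

**Theorem 2** *Let the system have a simple point $x_0$. For small $\varepsilon$, every guaranteed algorithm using value and Lipschitz queries makes at least $c\varepsilon^{-\alpha}$ queries on this system, in each of the following cases.*

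*(a) The cells are boxes, $G$ is oblique, and $\alpha=\alpha_{\rm box}$. If $g$ is also oblique, extremum queries on boxes may be allowed as well.*

*(b) The cells are simplices, $G$ is curved, $\langle\nabla g,\nabla G\rangle(x_0)\ne0$, and $\alpha=\alpha_{\rm sim}$.*

*(c) The cells are arbitrary compact convex sets, $G$ is negatively curved, $\langle\nabla g,\nabla G\rangle(x_0)\ne0$, and $\alpha=\alpha_{\rm sim}$.*

*(d) The cells are arbitrary compact sets, $n=2$, $\nabla G(x_0)$ is neither orthogonal nor parallel to $\nabla g(x_0)$, and $\alpha=\alpha_{\rm sim}=2/3$.*

*Proof* In case (a) take $t=g$ and $k=n$. Otherwise take $t=\pm G$, with the sign making $\beta$ positive, and $k=(n+1)/2$. Put $r=\varepsilon^\gamma$. Suppose the algorithm makes $N$ queries on the given system. Queries that miss $W$ can be ignored.

Call the following sets *obstacles*:

- the point of each value query;
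- one maximizer of $G$ on $Q\cap W'$ for each Lipschitz query on $Q$;
- the two caps $K(\pm g,Q,3\varepsilon)$ for each extremum query on $Q$.

By Lemma 3, each obstacle has diameter at most $C\varepsilon\le C\rho$. So the set of $z$ for which $T_z$ meets an obstacle has measure at most $CN\rho^{n-1}$.

Let $E_z$ be the set of values $\tau\in[0,r]$ taken at points of $T_z$ that lie in the cap $K(G,Q,A\eta)$ of some Lipschitz query. This set is compact. We claim that

$$\int_Z|E_z|\,dz\le CN\eta^k,\tag{8}$$

where $|E_z|$ is its length.

On one such cap, $t$ varies by at most $C\eta$. This follows from Lemma 3 in case (a), and from $t=\pm G$ otherwise. So a cap contributes at most $C\eta$ to each $|E_z|$. It remains to show that it meets $T_z$ only for a set of $z$ of measure $O(\eta^{k-1})$.

In case (a), these $z$ lie in a ball of radius $C(\eta+\rho)\le C\eta$. In cases (b) and (c), they lie in at most $n+1$ balls of radius $C(\sqrt\eta+\rho)\le C\sqrt\eta$. In case (d), the point $y_z$ moves along a level line of $g$, and $\nabla G$ is not normal to that line. Hence the derivative of $z\mapsto t(y_z)$ is bounded away from zero, and these $z$ lie in an interval of length $C(r+\eta)$. Here $r=\varepsilon^{1/3}=\sqrt\eta$. This proves (8) in all cases.

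By (8) and (4), the set of $z$ for which $|E_z|>r/2$ or $T_z$ meets an obstacle has measure at most
$$CN(\eta^k/r+\rho^{n-1})\le CN\varepsilon^\alpha.$$
If $N<c\varepsilon^{-\alpha}$ with $c$ small, some $z\in Z$ lies outside this set. Apply Lemma 4 to this $z$ with $E=E_z$. We check that the perturbed system gives the same answers.

Value queries lie outside $T_z$, so their answers are unchanged.

For a Lipschitz query on $Q$, put $L'=\max_{Q\cap W'}G$. By (7), the gradient norm can increase only at points of $T_z$ with $\tau\in(0,r)\setminus E_z$. Such a point of $Q$ is outside the cap, so the new norm there is at most $G+A\eta<L'$. The value $L'$ is still attained at the chosen maximizer, which is outside $T_z$. Nothing changes outside $W$, so the answer is exactly the same.

For an extremum query on $Q$, the tube misses both caps. Since $0\le v\le3\varepsilon$, the functions $g$ and $g-v$ have the same extrema on $Q\cap W'$. The extrema over $Q$ of the constraints and of their maximum are therefore unchanged.

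The algorithm thus returns the same pair of sets for both systems, and this pair is wrong for one of them. □

The theorem applies even to an algorithm designed for the given system, provided it remains correct on the others. It also holds if value queries return all derivatives, since the two systems coincide near the queried points.

## 5 The complexity of approximation using global optimization

We now replace Lipschitz queries by extremum queries. This charges a whole global optimization as a single step.

**Theorem 3** *For guaranteed algorithms using value and extremum queries, $O(\varepsilon^{1-n})$ queries suffice on nonsingular systems if the cells are boxes, and $O(\varepsilon^{(1-n)/2})$ suffice if they are simplices. The first bound needs only value queries. It is sharp on every system with a simple point where $g$ is oblique. The second is sharp on every system with a simple point where $g$ is curved.*

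*Proof* For the lower bounds, apply Lemma 4 with $E=\emptyset$, a small constant $\eta$, and $r=\varepsilon/\eta$. Then $\rho=O(\varepsilon)$. As in Theorem 2, every tube must meet an obstacle. By Lemma 3, the obstacles of one query meet $T_z$ for a set of $z$ of measure $O(\varepsilon^{n-1})$ in the case of boxes and $O(\varepsilon^{(n-1)/2})$ in the case of simplices. Both lower bounds follow.

The Covering Algorithm with $r=\varepsilon/L$ has $|\phi|\le\varepsilon$ on $Q_B$. By Proposition 1, the pair $Q_I$, $Q_I\cup Q_B$ gives the first upper bound.

For simplices, run the Covering Algorithm with $r=\sqrt\sigma$, starting from $\sigma=\varepsilon$. On each boundary box, interpolate each $g_j$ by an affine function $\hat g_j$ at a vertex and its neighbors. The error is $O(\sigma)$. Cut the box by the hyperplanes $\hat g_j=\pm\varepsilon/2$ for all nonconstant $\hat g_j$, split the pieces into $O(1)$ simplices, and query their extrema.

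Stop if on every simplex one of the conditions $\phi\le0$, $\phi>0$ or $|\phi|\le\varepsilon$ holds throughout. Otherwise halve $\sigma$. The test succeeds once the interpolation error is below $\varepsilon/2$, which takes $O(1)$ stages of cost $O(r^{1-n})$. Form $X_I$ by adding to $Q_I$ the simplices with $\max\phi\le0$, and $X_O$ by adding those with $\min\phi\le0$. □

## 6 The complexity of approximation using random checks

The perturbation in Theorem 2 depends on the queried cells. This dependence is essential, because a random choice of cells does polynomially better. Call a randomized algorithm *reliable* if, for every admissible system, it returns an $\varepsilon$-approximation with probability at least $2/3$. Our algorithm samples each scale with its own frequency, a device familiar from property testing [7].

**Theorem 4** *Consider value queries and Lipschitz queries on boxes, and let $\varepsilon\to0$. There is a reliable algorithm whose expected number of queries on a nonsingular system is $O(\varepsilon^{-2(n-1)/3})$ for $n\ge3$ and $O(\varepsilon^{-2/3}\log(1/\varepsilon))$ for $n=2$. On a system with a simple point where $G$ is oblique, every reliable algorithm makes at least $c\varepsilon^{-2(n-1)/3}$ queries in expectation.*

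*Proof* *Lower bound.* Take $r=\varepsilon^{1/3}$, so that $\rho=\eta=\varepsilon^{2/3}$. Choose at least $c\rho^{1-n}$ points $z\in Z$ at mutual distances at least $\rho$. For each, take the perturbed system of Lemma 4 with $E=\emptyset$.

A query distinguishes this system from the original only if $T_z$ meets the queried point or the cap $K(G,Q,A\eta)$. By Lemma 3, one query does so for $O(1)$ of the chosen $z$. Run the algorithm on both systems with the same random choices. The probability of returning $X_O\ni y_z$ is at most $1/3$ for the original and at least $2/3$ for the perturbed system. So the run on the original contains a distinguishing query with probability at least $1/3$. Summing over $z$ gives the bound.

*The algorithm.* At stage $i=0,1,\dots$ put $H=2^i$, $\sigma=4^{-i}\varepsilon$ and $r=\sigma^{1/3}$. Then $\rho=\eta=r^2$. Run the Covering Algorithm with accuracy $r$. For each boundary box $B$, query the grid $S$ and construct the affine functions $\hat G_j$ of Lemma 2 on the single cube $R=B_5$.

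Consider the dyadic subcubes of $B_5$, from $B_5$ itself down to the first level with edge at most $\eta$. Call such a cube $Q$, with edge $\lambda_Q$, *faulty* if
$$L_j(Q)>\min_Q\hat G_j+H\lambda_Q$$
for some relevant $j$. Query each cube independently with probability $\min\{1,(i+2)\lambda_Q^2/\sigma\}$. In particular, $B_5$ is always queried.

If a faulty cube is found, go to the next stage. Otherwise use
$$D_j(x,p)=\int_{[x,p]}\hat G_j\,ds+7\sqrt n\,H\sigma$$
in (3), and perform step 3 of Algorithm 1.

*Error probability.* Suppose that $B_5$ is not faulty and that

$$\sum_{Q\text{ faulty}}\lambda_Q^2\le\sigma.\tag{9}$$

Given $x\in B_5$, take a chain of dyadic cubes containing $x$, one at each level. Either none is faulty, or the largest faulty one has a parent that is not faulty. In both cases
$$G_j(x)\le\hat G_j(x)+H\eta+2H\sum_{Q\ni x,\ Q\text{ faulty}}\lambda_Q.$$
A segment in $B_5$ has length at most $5\sqrt n\,r$ and meets $Q$ in length at most $\sqrt n\,\lambda_Q$. Hence $\int_{[x,p]}G_j\,ds\le D_j(x,p)$, and $\mu\le\phi\le M$ on $B$.

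A wrong answer therefore requires a box $B$ violating (9). The faulty cubes of a stage do not depend on the random choices, so we may fix one such $B$. The probability of missing all its faulty cubes is at most $e^{-(i+2)}$. The sum over all stages is less than $1/3$.

*Termination.* For any system the $G_j$ are Lipschitz on bounded sets, so $L_j(Q)-\min_Q\hat G_j\le Cr$. Since $\lambda_Q>r^2/2$ and $Hr\to\infty$, no cube is faulty for large $i$. Also $M-\mu\le C(r+H\sigma)\to0$. Thus the algorithm stops, and it is reliable.

*Cost.* Let the system be nonsingular and $\varepsilon$ small. By (5), no cube is faulty once $H\ge C$.

For $x\in B$ and a relevant $j$, follow the ray from $x$ in the direction $\nu(x)$, where $\nu=\nabla g_j/G_j$. Choose $p\in S$ within $\rho$ of the point where it leaves $B_3$. The unit direction $e$ of $[x,p]$ satisfies $\|e-\nu\|\le Cr$ along this segment. Hence
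$$G_j-\langle\nabla g_j,e\rangle=\tfrac12G_j\|e-\nu\|^2\le Cr^2.$$
With (5) and $r^3=\sigma$, this gives $D_j(x,p)\le g_j(p)-g_j(x)+CH\sigma$. Arguing likewise for $-g_j$, we obtain $M-\mu\le CH\sigma=C2^{-i}\varepsilon$. So there are $O(1)$ stages.

The expected cost of each is at most
$$C\rho^{1-n}+Cr^{1-n}\sum_\lambda\Big(\frac r\lambda\Big)^n\frac{\lambda^2}\sigma=C\eta^{1-n}+\frac C\eta\sum_\lambda\lambda^{2-n},$$
where $\lambda$ runs over the dyadic edges in $(\eta/2,5r]$. The last sum is $O(\eta^{2-n})$ for $n\ge3$ and $O(\log(1/\varepsilon))$ for $n=2$. □

## 7 Examples

### 7.1 Example 1

The first test problem of [5] is the ring $0.999^2\le x_1^2+x_2^2\le1$ in $P=[-1.5,1.5]^2$. It is nonsingular, and $x_0=(1,1)/\sqrt2$ is a simple point with $g=\|x\|^2-1$ and $G=2\|x\|$. Both functions are oblique and curved, and $\langle\nabla g,\nabla G\rangle(x_0)=4$. The optimal cost of a guaranteed approximation is therefore of order

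- $\varepsilon^{-1}$ with a global constant or exact optimization over boxes;
- $\varepsilon^{-5/7}$ with local constants on boxes, even if exact optimization over boxes is added;
- $\varepsilon^{-2/3}$ with local constants on triangles;
- $\varepsilon^{-1/2}$ with exact optimization over triangles.

The robot workspace in [5, Sect. 6.3] is given by constraints $\pm(\|x-p\|^2-l^2)\le0$ with $l>0$. The same four orders hold at every orientation for which this system has a simple point. Indeed, a small move along the circle makes both coordinates of $x_0-p$ nonzero.

### 7.2 Example 2

For any $n\ge2$, take the single constraint $g=\ln(1+\|x\|^2)-\ln5$ on $P=[-3,3]^n$. Then $X$ is the ball of radius $2$, and $G=2\|x\|/(1+\|x\|^2)$ has radial derivative $-6/25$ on its boundary.

At $x_0=(2/\sqrt n)(1,\dots,1)$, both $g$ and $G$ are oblique, $g$ is positively curved, $G$ is negatively curved, and their gradients are not orthogonal. This one system realizes every exponent in Table 1. By Theorem 2(c), local constants on arbitrary convex cells give no better order here than those on simplices.

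### 7.3 Example 3

Take $g=x_1^2+2x_2^2-1$ on $P=[-2,2]^2$. The gradients of $g$ and $G$ have directions $(x_1,2x_2)$ and $(x_1,4x_2)$. These are neither parallel nor orthogonal when $x_1x_2\ne0$. By Theorems 1 and 2(d), triangles attain the order $\varepsilon^{-2/3}$, and no guaranteed algorithm improves it by Lipschitz queries on cells of any shape.

## 8 Conclusions

Recomputing Lipschitz constants box by box, as in [5], cannot bring the exponent below $n-1$, because boxes of diameter $O(\varepsilon)$ must still cover the boundary. Combining the constants along paths does lower it. We have found the exact limit of this improvement for boxes and for simplices, under nondegeneracy conditions at one boundary point.

Three questions remain open: the exponent for simplices when $n\ge3$ and the level surfaces of $G$ are saddle-shaped along the whole boundary, the randomized exponent for simplices, and the need for the logarithm in Theorem 4. We have not studied the arithmetic cost of evaluating (3).
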